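# Black Box Convex Optimization Inside the Feasible Set: The Worst-Case Noise Threshold up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how much adversarial noise in function values can be tolerated when a convex function with Hölder gradient is minimized over a worst-case convex body using polynomially many queries. The body is known, and computation is not counted. For an $L$-smooth function, a body of diameter $D$ in $\mathbb R^d$, accuracy $\varepsilon\le 10^{-3}LD^2$ and feasible queries, the threshold is

$$\max\left\{\frac{\varepsilon^{3/2}}{d^{3/4}\sqrt L\,D},\ \frac{\varepsilon}{d}\right\}.$$

For Lipschitz functions it is $\varepsilon/d$. At fixed accuracy, both are polynomially smaller than the level $d^{-1/2}$ available with unrestricted queries. We also obtain the threshold when queries may leave the body by any prescribed distance. The new method uses one-point feedback at averages of random feasible points. Finally, a method with feasible queries that sees the body only through polynomially many linear minimizations cannot beat $\varepsilon/d$ by more than a logarithm, even for linear objectives.

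**Keywords** Zeroth-order methods · Adversarial noise · Feasible queries · Conditional gradient · Lower bounds

## 1 Introduction

Bogdanov and Beznosikov [1] study a Frank–Wolfe method for a smooth convex function whose values carry an arbitrary error of size at most $\Delta$. Their guarantees specify a number of iterations, a finite-difference step $\gamma$, and an admissible noise level

$$\Delta=\mathcal O\big(\varepsilon^2/(dLD^2)\big).$$

Their assumptions concern only the feasible set $Q$, and their queries stay within the small distance $\gamma=\mathcal O(\varepsilon/(\sqrt d LD))$ of it. We ask how large $\Delta$ can be in this setting.

If queries may leave $Q$ freely, random smoothing tolerates noise of order $d^{-1/2}$ at fixed accuracy. If they must stay in an arbitrary $Q$, the best previous guarantee we know has order $d^{-1}$. We close this gap. With $L=D=1$ and logarithms omitted, the thresholds for the worst body are as follows.

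| Convex objective | Unrestricted queries | Feasible queries: previous guarantee | Feasible queries: threshold proved here |
|---|---|---|---|
| Lipschitz | $\max\{\varepsilon^2/\sqrt d,\ \varepsilon/d\}$ | $\varepsilon/d$ | $\varepsilon/d$ |
| Smooth | $\max\{\varepsilon^{3/2}/\sqrt d,\ \varepsilon/d\}$ | $\varepsilon/d$ | $\max\{\varepsilon^{3/2}/d^{3/4},\ \varepsilon/d\}$ |

For smooth functions, the previous guarantee can therefore be improved when $\varepsilon\gg d^{-1/2}$, and it is optimal up to logarithms otherwise. Corollary 2 gives one formula for every Hölder exponent in $[0,1]$ and every allowed distance from $Q$.

Section 3.4 turns to conditional gradient methods. It shows that the factor $1/d$ in [1] is unavoidable, up to a logarithm, for methods that use polynomially many linear minimizations and difference steps of that size. It also shows that for Lipschitz objectives the loss caused by feasibility already occurs on the simplex and the spectrahedron.

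## 2 Related work

**Approximately convex optimization.** Belloni et al. [2] tolerate noise of order $\varepsilon/d$ by simulated annealing. Singer and Vondrák [3] prove an obstruction near $d^{-1/2}$. Risteski and Li [4] identify the threshold $\max\{\varepsilon^2/\sqrt d,\varepsilon/d\}$ for Lipschitz functions on well-rounded sets. Admissible noise under other regularity assumptions is studied in [5, 6].

The closest recent result is Theorem 5 of Obozov, Dvinskikh and Gasnikov [7]. It attains $\varepsilon^2/\sqrt d$ on a ball, and $\varepsilon/d$ up to logarithms on every body. We use the latter result for the $\varepsilon/d$ branch of our threshold.

The regime of unrestricted queries is included for completeness, and we do not claim it as new. Its method is that of [8], and its obstruction adapts the hidden cone of [4].

**Techniques.** Optimal designs [9] give a $\sqrt d$ amplification of misspecification for linear functions, and nearly orthogonal vectors show that this is necessary [10, 11]. Both of our constructions start from these ideas.

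Our update is a log-determinant mirror step with a leverage bonus, a device from linear bandits [12, 13, 14]. Smoothing by averages of samples appears in the kernel method of [15]. Hiding a long segment from an oracle for a convex body is classical [16].

The main new ingredients are the bias bound in Lemma 1 and the family of convex functions in Lemma 2.

## 3 Main results

We consider the problem

$$f^*=\min_{x\in Q}f(x).$$

Write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\|a\|_A^2=a^\top Aa$. The letter $C$ denotes sufficiently large absolute constants.

**Assumption 1** (Domain). *The set $Q\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter at most $D$. Queries must lie in $Q_\gamma=Q+\gamma\mathbb B$, where $\gamma\in[0,\infty]$.*

**Assumption 2** (Convexity and smoothness). *The function $f$ is convex on $Q_\gamma$. For some $\nu\in[0,1]$, it has a Borel selection of subgradients such that*

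$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu\qquad\text{for all distinct }x,y\in Q_\gamma.$$

The case $\nu=1$ is $L$-smoothness. The case $\nu=0$ includes all $(L/2)$-Lipschitz convex functions.

**Assumption 3** (Bounded values). *We have $|f|\le M$ on $Q_{\min\{\gamma,D\}}$, where $M\ge LD^{1+\nu}$.*

**Assumption 4** (One-point oracle). *A query at $x$ returns $f_\delta(x)=f(x,\xi)+\delta$. The sample $\xi$ is fresh, and $f(x,\xi)$ has mean $f(x)$ and variance at most $\sigma_f^2$. The error satisfies $|\delta|\le\Delta$ and may depend on the past, on $x$ and on $\xi$.*

Throughout, $0<\varepsilon\le10^{-3}LD^{1+\nu}$. We put

$$G^2=M^2+\sigma_f^2,\qquad r_0=\Big(\frac{\varepsilon}{\sqrt d\,L}\Big)^{\frac1{1+\nu}},\qquad r_1=\Big(\frac{\varepsilon}{L}\Big)^{\frac1{1+\nu}}.$$

Methods may be randomized and must output a point of $Q$. They know the parameters and, except in Theorem 3, they know $Q$.

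### 3.1 Gradient approximation from feasible averages

A *design* is a probability measure on $Q$ with nonsingular covariance. An average of samples from a design is always feasible.

**Algorithm 1** Gradient approximation from feasible averages

1. **Input:** a design $\mu$ with mean $x$ and covariance $\Sigma$, and an integer $k\ge1$.
2. Let $Y$ and $Y'$ be independent, each an average of $k$ independent samples from $\mu$.
3. **Output:** $g=k\big(f_\delta(Y)-f_\delta(Y')\big)\Sigma^{-1}(Y-x)$.

**Lemma 1.** *Let Assumptions 1–4 hold with $\Delta\le M$, and put $\beta_k=L(D/\sqrt k)^{1+\nu}$. Then, for every $y\in Q$,*

$$f(x)-f(y)\le\langle\mathbb Eg,x-y\rangle+\beta_k+2\big(\beta_k+\sqrt k\,\Delta\big)\|y-x\|_{\Sigma^{-1}}.\tag{1}$$

*Moreover, $\mathbb E\|g\|_\Sigma^2\le24kdG^2$.*

The proof is in Appendix B. The quantity $\beta_k$ bounds the typical linearization error at $Y$. Treating that error as additional noise would put $\sqrt k\,\beta_k$ in the last term of (1). The lemma saves this factor $\sqrt k$ for every design.

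### 3.2 Optimization via feasible averages

The last term of (1) is small only if the design is sufficiently spread in the direction of the minimizer. The following method controls this spread while moving the mean. Write $x_t,\Sigma_t$ for the mean and covariance of $\mu_t$, and let $q_t(y)=\|y-x_t\|_{\Sigma_t^{-1}}^2$.

**Algorithm 2** Optimization over designs

1. **Input:** integers $k,T\ge1$, and $\eta,\tau>0$ with $\eta\tau\le1/2$.
2. Choose a design $\mu_0$ maximizing $\ln\det\operatorname{Cov}(\mu)$.
3. For $t=0,\dots,T-1$, obtain $g_t$ from Algorithm 1 with $(\mu_t,k)$, and choose
$$\mu_{t+1}\in\arg\min_\mu\Big\{\mathbb E_{X\sim\mu}\big[\eta\langle g_t,X\rangle+(1-\eta\tau)q_t(X)\big]-\ln\det\operatorname{Cov}(\mu)\Big\}.$$
4. **Output:** $\widehat x=\frac1T\sum_{t<T}x_t$.

Each iteration makes two queries, both in $Q$.

**Theorem 1** (Convergence of Algorithm 2). *Let Assumptions 1–4 hold with $\Delta\le M$. For every $\alpha\in(0,1)$,*

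$$\mathbb Ef(\widehat x)-f^*\le\frac{2d\ln(1/\alpha)}{\eta T}+12\eta kdG^2+2\alpha M+2\tau d+\beta_k+\frac{(\beta_k+\sqrt k\Delta)^2}{\tau}.$$

**Corollary 1.** *Under Assumptions 1–4, with suitable parameters, Algorithm 2 has expected error at most $\varepsilon$ after $N$ queries, where*

$$N=\mathcal O\Big(\frac{d^2G^2D^2}{\varepsilon^2r_0^2}\log\frac M\varepsilon\Big),\qquad\gamma=0,\qquad\Delta\le\frac{\varepsilon r_0}{420\sqrt d\,D}.$$

*For $\nu=1$ this reads*

$$N=\mathcal O\Big(\frac{d^{5/2}LD^2G^2}{\varepsilon^3}\log\frac M\varepsilon\Big),\qquad\Delta\le\frac{\varepsilon^{3/2}}{420\,d^{3/4}\sqrt L\,D}.$$

Both statements are proved in Appendix C.

### 3.3 Lower bound and the noise threshold

Define

$$\bar r=\max\Big\{\frac D{\sqrt d},\ r_0,\ \min\{\gamma,r_1\}\Big\},\qquad\bar\Delta=\frac{\varepsilon\,\bar r}{\sqrt d\,D}.\tag{2}$$

The hard body is a random polytope, and each hard function is small near one vertex. At any query point, almost all of these functions nearly agree.

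**Lemma 2.** *Let $s=d+1$, $n\ge16s^3$, $w=\sqrt{24\ln n/d}\le1/4$ and $\rho\ge w$. There are a full-dimensional polytope $P$ with $0\in P\subset\mathbb B$, convex functions $F_1,\dots,F_n$ on $\mathbb R^d$, and a continuous function $\phi$ with the following properties.*

1. *Each $F_i$ is $5$-Lipschitz, with $|F_i(0)|\le1$ and $\min_PF_i\le-1$. For every $\nu\in[0,1]$, its gradient is $\nu$-Hölder with constant $8w\rho^{-1-\nu}$.*
2. *For every $x\in P$, all but $s$ indices satisfy $F_i(x)\ge-1/2$.*
3. *For every $x\in P+\rho\mathbb B$, all but $7s^3$ indices satisfy $|F_i(x)-\phi(x)|\le54\rho w$.*

**Theorem 2** (Noise obstruction). *For every $N\ge1$ and $\gamma\in[0,\infty]$, there is a body $Q$ as in Assumption 1 with the following property. If*

$$\Delta\ge C\log(2dN)\,\bar\Delta,$$

*then every method with $N$ queries has expected error greater than $\varepsilon$ on some instance satisfying Assumptions 2–4. The instance has no stochastic noise, and $\delta$ is a fixed function of the query.*

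Let $\Delta^*(N)$ be the supremum of the noise levels at which, on every body, some method with $N$ queries has expected error at most $\varepsilon$ on all instances satisfying Assumptions 1–4.

**Corollary 2** (Noise threshold). *Let $\Lambda=\log(dG/\varepsilon)$ and $N\ge C\Lambda^Cd^3G^4/\varepsilon^4$. For every $\nu\in[0,1]$ and $\gamma\in[0,\infty]$,*

$$\frac{\bar\Delta}{C\Lambda^C}\ \le\ \Delta^*(N)\ \le\ C\log(2dN)\,\bar\Delta.$$

*The factor $\Lambda^C$ on the left can be dropped when $\bar r>D/\sqrt d$.*

These three statements are proved in Appendix D. Formula (2) has a simple reading: requiring feasible queries has the same effect on the threshold as multiplying $L$ by $\sqrt d$. A margin $\gamma\le\max\{r_0,D/\sqrt d\}$, such as the one used in [1], does not change $\bar\Delta$.

### 3.4 Conditional gradient methods and their standard domains

Algorithm 2 uses more information about $Q$ than polynomially many linear minimizations provide. This is necessary.

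**Theorem 3** (Oracle access to the body). *Let $\gamma<\infty$. Suppose a method sees $Q$ only through linear minimization over $Q$ and membership tests for $Q$ and $Q_\gamma$. Suppose it makes at most $N$ calls in total, including function queries. If*

$$\Delta\ge C\log(2dN)\max\Big\{\frac\varepsilon d,\ \frac{\varepsilon\gamma}{\sqrt d\,D}\Big\},$$

*then its expected error exceeds $\varepsilon$ on some instance of Assumptions 1–4 with a linear objective.*

For Lipschitz objectives, the loss caused by feasibility also occurs on familiar known sets.

**Theorem 4** (Simplex and spectrahedron). *Consider convex $L_0$-Lipschitz objectives, feasible queries and $\sigma_f=0$. Let $m\ge C\log(2N)$.*

*(a) On the probability simplex in $\mathbb R^m$, let $\varepsilon\le L_0/(C\log(2N))$. No method with $N$ queries guarantees expected error $\varepsilon$ at noise level $C\varepsilon\log(2N)/m$.*

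*(b) On the set of symmetric $m\times m$ matrices $X\succeq0$ with $\operatorname{tr}X=1$, equipped with the Frobenius norm, let $\varepsilon\le L_0/20$. No method with $N$ queries guarantees expected error $\varepsilon$ at noise level $C\varepsilon(\log(2N)/m)^{3/2}$. On the other hand, $\mathcal O(m^4L_0^2/\varepsilon^2)$ queries suffice when*

$$\Delta\le\frac{\varepsilon^2}{CL_0\,m\sqrt{m+\log(L_0/\varepsilon)}}.$$

The spectrahedron has dimension $d\asymp m^2$, so its Lipschitz threshold at fixed accuracy is $d^{-3/4}$ up to logarithms. Both theorems are proved in Appendix E.

## 4 Discussion

The results concern the noise level, and we do not claim that the query count in Corollary 1 is optimal. Algorithm 2 is not projection-free in the usual sense, and Theorem 3 shows that no method with a polynomially better tolerance than $\varepsilon/d$ and feasible queries can be. Corollary 2 describes the worst body. A formula for each individual body, and the case of smoothness beyond $\nu=1$, remain open.

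## References

[1] A. I. Bogdanov, A. N. Beznosikov. New aspects of black box conditional gradient: variance reduction and one point feedback. Preprint.

[2] A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*, 2015.

[3] Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.

[4] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.

[5] D. Pasechnyuk, A. Lobanov, A. Gasnikov. Upper bounds on maximum admissible noise in zeroth-order optimisation. Preprint, 2023.

[6] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.

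[7] M. Obozov, D. Dvinskikh, A. Gasnikov. Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. arXiv:2612.49284.

[8] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

[9] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

[10] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

[11] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

[12] D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.

[13] J. Zimmert, T. Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*, 2022.

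[14] H. Liu, C.-Y. Wei, J. Zimmert. Bypassing the simulator: near-optimal adversarial linear contextual bandits. *NeurIPS*, 2023.

[15] S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.

[16] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.

[17] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

# Appendix

## A Auxiliary lemmas and facts

### A.1 Regression error

Let $Z$ have mean zero and covariance $S\succ0$, and let $\zeta$ be a real random variable. Then

$$\big\|S^{-1}\mathbb E[Z\zeta]\big\|_S\le(\mathbb E\zeta^2)^{1/2}.$$

This is the Cauchy–Schwarz inequality for $\mathbb E[\langle a,S^{-1/2}Z\rangle\zeta]$ with $\|a\|=1$.

### A.2 Trace and determinant

For positive definite $d\times d$ matrices $A$ and $B$,

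$$\operatorname{tr}(A^{-1}B)\ge d+\ln\det B-\ln\det A.$$

### A.3 Concentration on the sphere

Let $d\ge4$ and let $v$ be uniform on the unit sphere of $\mathbb R^d$. If $h$ is $\ell$-Lipschitz, then Lévy's inequality [17] gives

$$\mathbb P\big(|h(v)-\operatorname{med}h|>\ell w\big)\le2e^{-dw^2/4}.$$

### A.4 Stochastic gradient descent with bias

Let $h$ be convex on a compact convex set of diameter at most $D$. Suppose its gradient estimates have conditional bias of norm at most $B$ and second moment at most $V^2$. After $T$ projected steps of size $D/(V\sqrt T)$, the average iterate has expected error at most $BD+DV/\sqrt T$.

### A.5 The level $\varepsilon/d$

We use Theorem 5(b) of [7]. Let $f$ be convex on a known convex body. Suppose each feasible query returns a fresh value with mean $f(x)$ and second moment at most $G^2$, plus an adaptive adversarial error of size at most $\Delta$. If $\varepsilon\le G$ and $\Delta\le\varepsilon/(d\operatorname{polylog}(dG/\varepsilon))$, then $\widetilde{\mathcal O}(d^3G^2/\varepsilon^2)$ queries suffice for expected error $\varepsilon$.

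### A.6 Hiding lemma

**Lemma 3.** *Let $F$ be a random function with $\min_QF\le-1$, and let $\phi$ be deterministic. Suppose that, for every fixed permitted query $x$ and every fixed $y\in Q$,*

$$\mathbb P\big(|F(x)-\phi(x)|>\kappa\big)\le\frac1{2(N+1)},\qquad\mathbb P\big(F(y)<-\tfrac12\big)\le\frac1{2(N+1)}.$$

*Then every method with $N$ queries has expected error greater than $\varepsilon$ for some realization of $f=5\varepsilon F$ and a fixed noise function bounded by $5\varepsilon\kappa$.*

*Proof.* The oracle returns $5\varepsilon\phi(x)$ when $|F(x)-\phi(x)|\le\kappa$, and $f(x)$ otherwise. Fix the random seed of the method and run it on the answers $5\varepsilon\phi$. This determines $N$ queries and an output, none depending on $F$.

With probability at least $1/2$, the actual run agrees with this one and its output has error at least $5\varepsilon/2$. The error averaged over the seed and $F$ is therefore at least $5\varepsilon/4$. □

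## B Proof of the gradient approximation bound

*Proof of Lemma 1.* Write $Y=x+\frac1k\sum_{i=1}^kU_i$. The $U_i$ are independent and identically distributed, with mean zero, covariance $\Sigma$ and norm at most $D$. Put

$$\bar g=\mathbb E\nabla f(Y),\qquad b(U_1)=\mathbb E\big[\langle\nabla f(Y)-\bar g,U_1\rangle\mid U_1\big].$$

**Step 1: a bound on $b$.** Let $W=\frac1k\sum_ib(U_i)U_i$. By exchangeability,

$$\mathbb Eb(U_1)^2=\mathbb E\langle\nabla f(Y)-\bar g,W\rangle=\mathbb E\langle\nabla f(Y)-\nabla f(x),W-\mathbb EW\rangle.$$

Assumption 2, Jensen's inequality and independence give

$$\mathbb E\|\nabla f(Y)-\nabla f(x)\|^2\le L^2(D^2/k)^\nu,\qquad\mathbb E\|W-\mathbb EW\|^2\le\frac{D^2}k\,\mathbb Eb(U_1)^2.$$

By the Cauchy–Schwarz inequality,

$$\big(\mathbb Eb(U_1)^2\big)^{1/2}\le\beta_k.\tag{3}$$

Since $\mathbb E\langle\nabla f(Y),Y-x\rangle=\mathbb Eb(U_1)$, convexity yields

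$$f(y)\ge\mathbb E\big[f(Y)+\langle\nabla f(Y),y-Y\rangle\big]\ge f(x)+\langle\bar g,y-x\rangle-\beta_k.\tag{4}$$

**Step 2: the effect of one sample is almost linear.** Let $U_0$ be a fresh copy of $U_1$, and put $\widetilde Y=Y+(U_0-U_1)/k\in Q$. Convexity gives

$$\langle\nabla f(\widetilde Y),U_1-U_0\rangle\le k\big(f(Y)-f(\widetilde Y)\big)\le\langle\nabla f(Y),U_1-U_0\rangle.$$

Take expectations given $U_1$. The pair $(\widetilde Y,U_0)$ is independent of $U_1$ and has the law of $(Y,U_1)$. Hence the remainder

$$R=k\big(\mathbb E[f(Y)\mid U_1]-\mathbb Ef(Y)\big)-\langle\bar g,U_1\rangle$$

satisfies $-\mathbb Eb(U_1)\le R\le b(U_1)$. By (3), $\mathbb ER^2\le2\beta_k^2$. Exchangeability also gives

$$k\Sigma^{-1}\mathbb E[(Y-x)f(Y)]=k\Sigma^{-1}\mathbb E[U_1f(Y)]=\bar g+\Sigma^{-1}\mathbb E[U_1R].$$

**Step 3: noise.** The stochastic errors and $f(Y')$ contribute nothing to $\mathbb Eg$. If $\delta,\delta'$ are the two adversarial errors, then

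$$\mathbb Eg-\bar g=\Sigma^{-1}\mathbb E[U_1R]+k\Sigma^{-1}\mathbb E[(Y-x)(\delta-\delta')].$$

Apply A.1 to $U_1$, and to $Y-x$, whose covariance is $\Sigma/k$. This gives

$$\|\mathbb Eg-\bar g\|_\Sigma\le2\beta_k+2\sqrt k\,\Delta.$$

Together with (4), this proves (1).

Finally,

$$\mathbb E\big[(f_\delta(Y)-f_\delta(Y'))^2\mid Y,Y'\big]\le3(4M^2+2\sigma_f^2+4\Delta^2)\le24G^2.$$

Since $\mathbb E\|Y-x\|_{\Sigma^{-1}}^2=d/k$, the second-moment bound follows. □

## C Proof of the convergence rate of Algorithm 2

The design problems depend on $\mu$ only through its first two moments, which range over a compact set. Their objectives, written as minimization problems, are lower semicontinuous and are finite exactly at nonsingular covariances. Solutions therefore exist, and Carathéodory's theorem makes them finitely supported. We fix a Borel choice of solutions.

*Proof of Theorem 1.* Let $\mu$ have mean $x$ and covariance $\Sigma$. Mixing in a point mass at $y$ with weight $a$ gives the covariance

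$$(1-a)\Sigma+a(1-a)(y-x)(y-x)^\top.$$

The derivative of its log-determinant at $a=0$ is $\|y-x\|_{\Sigma^{-1}}^2-d$. Optimality of $\mu_0$ therefore gives $q_0\le d$ on $Q$.

Put $\theta=\eta\tau$. Optimality of $\mu_{t+1}$ gives, for all $y\in Q$,

$$\eta\langle g_t,y-x_{t+1}\rangle+(1-\theta)\big(q_t(y)-\mathbb E_{\mu_{t+1}}q_t\big)+d-q_{t+1}(y)\ge0.\tag{5}$$

Here $\mathbb E_{\mu_{t+1}}q_t=q_t(x_{t+1})+\operatorname{tr}(\Sigma_t^{-1}\Sigma_{t+1})$. By A.2 and $\ln(1-\theta)\ge-2\theta$,

$$(1-\theta)\operatorname{tr}(\Sigma_t^{-1}\Sigma_{t+1})\ge d-2\theta d+\ln\det\Sigma_{t+1}-\ln\det\Sigma_t.$$

Young's inequality gives

$$\eta\langle g_t,x_t-x_{t+1}\rangle-(1-\theta)q_t(x_{t+1})\le\tfrac{\eta^2}2\|g_t\|_{\Sigma_t}^2.$$

With $V_t(y)=q_t(y)+\ln\det\Sigma_t$, inequality (5) thus implies

$$\eta\langle g_t,x_t-y\rangle+\theta q_t(y)\le V_t(y)-V_{t+1}(y)+\tfrac{\eta^2}2\|g_t\|_{\Sigma_t}^2+2\theta d.\tag{6}$$

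Let $x^*$ be a minimizer, and let $\pi$ be the law of $(1-\alpha)x^*+\alpha X$ with $X\sim\mu_0$. Its covariance is $\alpha^2\Sigma_0$, and $\mathbb E_\pi f\le f^*+2\alpha M$. Let $\bar V_t$ and $\bar q_t$ denote averages over $y\sim\pi$. By $q_0\le d$ and A.2,

$$\bar V_0\le d+\ln\det\Sigma_0,\qquad\bar V_T\ge d+\ln\det(\alpha^2\Sigma_0).$$

Therefore $\bar V_0-\bar V_T\le2d\ln(1/\alpha)$.

Fact A.2 also gives $\bar V_t\ge\bar q_t/2+d+\ln\det(\alpha^2\Sigma_0/2)$. With (6) and Lemma 1, this shows by induction that $\bar V_t$, $\bar q_t$ and the averaged inner products are integrable.

Let $\mathbb E_t$ denote expectation given the history before step $t$. Lemma 1 and Young's inequality give

$$f(x_t)-f(y)\le\langle\mathbb E_tg_t,x_t-y\rangle+\tau q_t(y)+\beta_k+\frac{(\beta_k+\sqrt k\Delta)^2}\tau.$$

Bound the first two terms on the right using (6) divided by $\eta$. Average over $y\sim\pi$, take expectations and sum over $t$. The second-moment bound of Lemma 1 and convexity of $f$ complete the proof. □

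*Proof of Corollary 1.* Choose

$$k=\Big\lceil\frac{400D^2}{r_0^2}\Big\rceil,\quad\alpha=\frac\varepsilon{12M},\quad\tau=\frac\varepsilon{12d},\quad\eta=\frac\varepsilon{72kdG^2},\quad T=\Big\lceil\frac{864kd^2G^2\ln(1/\alpha)}{\varepsilon^2}\Big\rceil.$$

Then $\eta\tau\le1/2$, and each of the first four terms in Theorem 1 is at most $\varepsilon/6$.

Since $r_0\le D$, we have $20D/r_0\le\sqrt k\le21D/r_0$. Thus $\beta_k$ and $\sqrt k\Delta$ are both at most $\varepsilon/(20\sqrt d)$. The last two terms total at most $0.17\varepsilon$. The number of queries is $N=2T$. □

## D Proofs of the lower bound and the threshold

### D.1 Proof of Lemma 2

Draw independent uniform unit vectors $v_1,\dots,v_n$. For $S\subset\{1,\dots,n\}$, put

$$P_{-S}=\operatorname{conv}\big(\{0\}\cup\{v_j:j\notin S\}\big),\qquad P=P_{-\varnothing}.$$

Almost surely $P$ is full-dimensional. By A.3, with probability at least $1-2n^{-4}$,

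$$|\langle v_i,v_j\rangle|\le w\qquad\text{for all }i\ne j.\tag{7}$$

Let $\lambda=4w/\rho\le4$, and define the Huber function

$$\Omega(e)=\begin{cases}\lambda\|e\|^2/(2\rho),&\|e\|\le\rho,\\ \lambda(\|e\|-\rho/2),&\|e\|>\rho.\end{cases}$$

Set

$$F_i(x)=\min_{z\in P_{-\{i\}},\ t\in[0,1]}\big\{\Omega(x-z-tv_i)-\langle v_i,x-z\rangle\big\}.\tag{8}$$

**Step 1: properties 1 and 2.** Assume (7). The function $F_i+\langle v_i,\cdot\rangle$ is the infimal convolution of $\Omega$ with a closed convex function having compact domain. It is therefore convex, $\lambda$-Lipschitz and $(\lambda/\rho)$-smooth. Hence $F_i$ is $5$-Lipschitz, and

$$\|\nabla F_i(x)-\nabla F_i(y)\|\le\min\{2\lambda,\lambda\|x-y\|/\rho\}\le8w\rho^{-1-\nu}\|x-y\|^\nu.$$

Taking $(z,t)=(0,1)$ shows that $F_i(v_i)\le-1$. If $x\in P_{-\{i\}}$, then (7) and the choice $(z,t)=(x,0)$ give $-2w\le F_i(x)\le0$. This applies to $x=0$. By Carathéodory's theorem, it also applies to any $x\in P$ for all but $s$ indices.

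**Step 2: the minimization in (8) is local.** Assume (7) and $\operatorname{dist}(x,P_{-\{i\}})\le\rho$. Let $(z,t)$ be a minimizer, and put $e=x-z-tv_i$. Compare it with $(z_0,0)$, where $z_0$ is the point of $P_{-\{i\}}$ nearest to $x$. This gives

$$\Omega(e)\le\Omega(x-z_0)+\langle v_i,z_0-z\rangle\le4w,$$

so $\|e\|\le3\rho/2$. Consequently,

$$t=\langle v_i,x-z-e\rangle\le\rho+2w+\tfrac32\rho\le\tfrac92\rho,\qquad\|x-z\|\le6\rho.\tag{9}$$

For a compact set $K$ with $\operatorname{dist}(x,K)\le\rho$ and any unit vector $v$, define

$$H(x,K,v)=\min\big\{\Omega(x-z-tv)-\langle v,x-z\rangle:\ z\in K,\ \|x-z\|\le6\rho,\ 0\le t\le\min\{1,5\rho\}\big\}.$$

Each function under this minimum is Lipschitz in $v$ with constant $\lambda t+\|x-z\|\le26\rho$. The same holds for $H$, whether or not (7) holds.

**Step 3: concentration on a net.** Fix a $(\rho/n)$-net of $\rho\mathbb B$, contained in that ball, with at most $(3n)^d$ points. A *label* consists of:

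- a set $J$ of $s$ indices;
- nonnegative multiples $(p_j)_{j\in J}$ of $1/n$, with sum at most one;
- a point $u$ of the net.

The label represents the point $x=\sum_{j\in J}p_jv_j+u$. There are at most $(6n^3)^s$ labels. Every point of $P+\rho\mathbb B$ is within $(s+\rho)/n$ of a represented point.

Fix a label and a set $S$ of $2s$ indices disjoint from $J$. Condition on $(v_j)_{j\notin S}$. This fixes $x$ and $P_{-S}$, so the values

$$H(x,P_{-S},v_i),\qquad i\in S,\tag{10}$$

are independent and identically distributed. By A.3, each is farther than $26\rho w$ from the median of their common law with probability at most $2n^{-6}$. The probability that at least $s$ of them are that far is at most $(8n^{-6})^s$.

The union bound over all labels and sets $S$ is

$$(6n^3)^s\,n^{2s}\,(8n^{-6})^s=(48/n)^s.$$

We can therefore fix vectors for which $P$ is full-dimensional, (7) holds, and for every label and every such $S$ at least $s+1$ of the values (10) lie in an interval of length $52\rho w$.

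**Step 4: removing the dependence between indices.** Fix a label and its point $x$. For each $i\notin J$, choose a minimizer $(z_i,t_i)$ in (8). Choose also a set $D_i$ of at most $s$ indices, not containing $i$, with $z_i\in\operatorname{conv}(\{0\}\cup\{v_j:j\in D_i\})$.

Suppose $i\in S$ and $S$ is disjoint from $J\cup D_i$. By (9), the pair $(z_i,t_i)$ is feasible in the problem defining $H(x,P_{-S},v_i)$. That problem is a restriction of (8), so

$$F_i(x)=H(x,P_{-S},v_i).\tag{11}$$

Sort the values $F_i(x)$ for $i\notin J$. Let $I_-$ and $I_+$ contain the first and the last $3s^3$ indices. Choose independent uniform $s$-element subsets of these two sets, and let $S$ be their union. The expected number of pairs $i,j\in S$ with $j\in D_i$ is at most

$$2s\cdot s\cdot\frac{s}{3s^3}<1.$$

For some choice of $S$ there is no such pair, and then (11) holds for every $i\in S$.

By Step 3, an index in $I_-$ and an index in $I_+$ have values differing by at most $52\rho w$. All values with indices outside $J\cup I_-\cup I_+$ lie between these two. Thus all but $7s^3$ values lie in an interval of length $52\rho w$.

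Finally, $5(s+\rho)/n\le\rho w$ and each $F_i$ is $5$-Lipschitz. The same conclusion therefore holds at every point of $P+\rho\mathbb B$, with length $54\rho w$. Let $\phi(x)$ be the $\lceil n/2\rceil$-th smallest of the $F_i(x)$. Since $7s^3<n/2$, it lies in this interval. This proves property 3. □

### D.2 Proof of Theorem 2

Put $n=16(d+1)^3(N+1)$, $\ell=\sqrt{24\ln n}$ and $w=\ell/\sqrt d$. We construct bodies inside $\mathbb B$ and then scale space by $D/2$.

Before scaling, the margin is $2\gamma/D$, and it suffices to check Assumption 3 on $3\mathbb B$. Scaling multiplies Hölder constants of gradients by at most $4/D^{1+\nu}$. Write $a=160\varepsilon/(LD^{1+\nu})\le0.16$.

**Case 1: $w\le1/4$ and $\gamma\le r_1$.** Apply Lemma 2 with

$$\rho=\max\big\{w,\ 2\gamma/D,\ (aw)^{1/(1+\nu)}\big\}\le160\,\ell\,\bar r/D.$$

The functions $f_i(x)=5\varepsilon F_i(2x/D)$ satisfy Assumption 2. They are $(50\varepsilon/D)$-Lipschitz, and are bounded by $80\varepsilon\le M$ where required.

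Choose $i$ uniformly. Lemma 3 applies with $\kappa=54\rho w$. The resulting noise level is $270\varepsilon\rho w\le C\ell^2\bar\Delta$.

**Case 2: $w\le1/4$ and $\gamma>r_1$.** Use the body $\mathbb B$, and set $\rho=\max\{w,a^{1/(1+\nu)}\}\le1/2$. For a uniform unit vector $v$, define

$$F_v(x)=\max_{\|g\|\le4/\rho}\Big\{\langle g,x\rangle-\tfrac{\rho^2}2\|g\|^2-\max\big\{\tfrac{\rho^2}2\|g\|^2,\ 1+\langle g,v\rangle\big\}\Big\}.$$

This is the conjugate of a $\rho^2$-strongly convex function with domain $(4/\rho)\mathbb B$. It is thus $(4/\rho)$-Lipschitz and $\rho^{-2}$-smooth, and its gradient is $\nu$-Hölder with constant $8\rho^{-1-\nu}$.

We have $F_v(v)\le-1$ and $F_v(0)\le0$. Taking $g=-v$ gives

$$F_v(x)\ge-\langle v,x\rangle-\rho^2.\tag{12}$$

It follows that $5\varepsilon F_v(2x/D)$ satisfies Assumption 2 and is bounded by $65\varepsilon/\rho\le M$ where required.

Let $\phi(x)$ be the value of $F_v$ at a vector of norm $\|x\|$ orthogonal to $v$. By rotation invariance, it does not depend on $v$. We claim that

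$$|\langle v,x\rangle|\le w\|x\|\quad\Longrightarrow\quad|F_v(x)-\phi(x)|\le96\rho w.\tag{13}$$

If $\|x\|\ge8\rho$, then $g=4x/(\rho\|x\|)$ maximizes $\langle g,x\rangle-\rho^2\|g\|^2$ over the domain. At this $g$, the inner maximum is attained by its first entry. Hence $F_v(x)=4\|x\|/\rho-16=\phi(x)$.

Now let $\|x\|<8\rho$, and let $x_\perp$ be the projection of $x$ onto $v^\perp$. For $y\in[x_\perp,x]$, the maximizer $g=\nabla F_v(y)$ satisfies $y=cg+tv$ with $c\ge\rho^2$ and $t\in[0,1]$. Moreover, $t>0$ implies $\langle g,v\rangle\ge-1$. Since $|\langle y,v\rangle|\le8\rho w\le8\rho^2$, we obtain $|\langle g,v\rangle|\le8$. Therefore

$$|F_v(x)-F_v(x_\perp)|\le64\rho w.$$

Also $\|x\|-\|x_\perp\|\le8\rho w^2$, so $|F_v(x_\perp)-\phi(x)|\le32w^2\le32\rho w$. This proves (13).

By A.3, the premise of (13) fails at a fixed $x$ with probability at most $2n^{-6}$. With (12), this verifies the hypotheses of Lemma 3. The noise level is $480\varepsilon\rho w\le C\ell^2\bar\Delta$.

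**Case 3: $w>1/4$.** On $\mathbb B$, take the two functions $3\varepsilon\sqrt{1+\|x\pm e_1\|^2}$. After scaling they satisfy Assumptions 2 and 3. Each is within $3\varepsilon$ of their average everywhere, so the oracle can return that average.

Every output has mean error at least $3(\sqrt2-1)\varepsilon>\varepsilon$ over the two instances. In this case $3\varepsilon\le48\ell^2\varepsilon/d\le48\ell^2\bar\Delta$.

Since $\ell^2\le C\log(2dN)$, the theorem follows. □

### D.3 Proof of Corollary 2

The upper bound is Theorem 2. For the lower bound, consider which term attains the maximum in (2).

If $\bar r=D/\sqrt d$, use A.5. If $\bar r=r_0$, use Corollary 1 and the inequality $D^2/r_0^2\le dG^2/\varepsilon^2$.

Otherwise $\bar r=\min\{\gamma,r_1\}$. Put $r=\bar r/4$, and let $h(x)$ be the average of $f$ over $x+r\mathbb B$. On $Q$, the function $h$ is convex and $f\le h\le f+\varepsilon/4$. For a uniform unit vector $u$, use the estimate

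$$g=\frac dr\big(f_\delta(x+ru)-f_\delta(x)\big)u.$$

Without adversarial noise, its mean is $\nabla h(x)$ [8]. By A.1 its bias is at most $2\sqrt d\,\Delta/r$, and its second moment is at most $24d^2G^2/r^2$.

Fact A.4 gives error at most $\varepsilon$ when

$$\Delta\le\frac{\varepsilon r}{8\sqrt d\,D}=\frac{\bar\Delta}{32},\qquad T\ge\frac{96d^2G^2D^2}{r^2\varepsilon^2}.$$

Since $r\ge D/(4\sqrt d)$, this fits within the budget. □

## E Proofs for conditional gradient methods and standard domains

*Proof of Theorem 3.* Use $w$ and the scaling from D.2, and let $\gamma'=2\gamma/D$. First suppose $w\le1/4$. For a uniform unit vector $v$, take

$$Q^v=\operatorname{conv}(w\mathbb B\cup\{\pm v\}),\qquad f(x)=-5\varepsilon\langle v,x\rangle.$$

Call a vector $x$ *typical* if $|\langle v,x\rangle|\le w\|x\|$. A fixed vector is typical with probability at least $1-2n^{-6}$.

In a typical direction, $Q^v$ and $w\mathbb B$ have the same support function. Linear minimization in that direction can therefore return the answer for $w\mathbb B$. Membership tests at typical points also agree with those for $w\mathbb B$ and $(w+\gamma')\mathbb B$.

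At a typical permitted query, $|f|\le5\varepsilon w(w+\gamma')$, so noise of that size lets the oracle return zero. A typical feasible output has error at least $5\varepsilon(1-w^2)$.

Fix the seed, and run the method with zero function values and the oracles for $w\mathbb B$. With probability at least $1/2$ over $v$, all its queries and its output are typical, and the actual run is identical. Its expected error therefore exceeds $\varepsilon$ for some $v$.

If $w>1/4$, use $\mathbb B$ and $f(x)=\pm2\varepsilon\langle e_1,x\rangle$. Noise of size $2\varepsilon(1+\gamma')\le32\varepsilon w(w+\gamma')$ hides the sign, and the mean error is $2\varepsilon$. In both cases the noise is within the stated bound. □

*Proof of Theorem 4(a).* Let $s=\lceil\log_2(2N+2)\rceil$. Draw independent uniform indices $i_1,\dots,i_s\in\{1,\dots,m\}$, and set

$$F(x)=-s\min_jx_{i_j}.$$

This function is convex and $s$-Lipschitz. It is at most $-1$ at the uniform distribution on the selected indices.

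At least half of the coordinates of any point of the simplex are at most $2/m$. Hence, at a fixed point, $|F|\le2s/m\le1/2$ with probability at least $1-2^{-s}$. Apply Lemma 3 with $\phi=0$ and $\kappa=2s/m$. □

*Proof of Theorem 4(b).* Let $Q$ be the spectrahedron.

**Obstruction.** Put $w=\sqrt{4\ln(8(N+1))/m}\le1/4$. For a uniform unit vector $v\in\mathbb R^m$, define

$$F_v(X)=\min_{0\le t\le1}\big\{4\max\{0,\lambda_{\max}(tvv^\top-X)\}-t\big\}.$$

This function is convex and $4$-Lipschitz. It satisfies $F_v(vv^\top)\le-1$ and $F_v\le0$ on $Q$.

Fix $X\in Q$. The function $v\mapsto\|X^{1/2}v\|$ is $1$-Lipschitz and has mean square $1/m$, so its median is at most $w$. By A.3, we have $v^\top Xv\le4w^2$ except with probability $1/(4(N+1))$.

On this event, a minimizing $t$ satisfies $4(t-4w^2)-t\le0$. Thus $t\le6w^2$ and $F_v(X)\ge-1/2$.

The minimum restricted to $t\le6w^2$ is a $48w^2$-Lipschitz function of $v$. Let $\phi(X)$ be its median. A second application of A.3 gives $|F_v(X)-\phi(X)|\le48w^3$, except with total probability $1/(2(N+1))$. Lemma 3 now proves the obstruction.

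**Method.** Extend $f$ to a convex $L_0$-Lipschitz function on the affine hull of $Q$, whose dimension is $d\le m^2$. Let $Z$ be a standard Gaussian vector in the space of traceless symmetric matrices. Set

$$u=2\sqrt{\ln(20dL_0/\varepsilon)},\qquad R=2\sqrt m+u,\qquad\alpha=\frac\varepsilon{5L_0},\qquad r=\frac\alpha{mR}.$$

The standard bound $\mathbb E\|Z\|_{\rm op}\le2\sqrt m$ and Gaussian concentration give $\mathbb P(\|Z\|_{\rm op}>R)\le e^{-u^2/2}$.

Minimize $h(X)=\mathbb Ef(X+rZ)$ over $Q'=(1-\alpha)Q+\alpha I/m$. Smoothing and shrinking each cost at most $\varepsilon/5$.

If $X\in Q'$ and $\|Z\|_{\rm op}\le R$, then $X+rZ\in Q$, and we use

$$g=\frac{f_\delta(X+rZ)-f_\delta(X)}r\,Z.$$

Otherwise we make no query and put $g=0$. For $\Delta\le\varepsilon r/20$, the bias of $g$ relative to $\nabla h(X)$ is at most

$$\frac{2\Delta}r+L_0\big(\mathbb E\|Z\|^4\big)^{1/2}e^{-u^2/4}\le\frac\varepsilon{10}+2dL_0e^{-u^2/4}=\frac\varepsilon5.$$

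Its second moment is $\mathcal O(d^2L_0^2)$, and $Q'$ has diameter at most $\sqrt2$. By A.4, $\mathcal O(d^2L_0^2/\varepsilon^2)$ queries give expected error at most $\varepsilon$. The admissible noise is $\varepsilon r/20=\varepsilon^2/(100L_0mR)$, and $R\le C\sqrt{m+\log(L_0/\varepsilon)}$. □
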